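\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Herm}{\operatorname{Herm}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ecut}{\varepsilon_{\mathrm{cut}}}
\newcommand{\empo}{\varepsilon_{\mathrm{MPO}}}
\newcommand{\Iopt}{I_\infty^{\mathrm{opt}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{R\'enyi area laws and matrix product operators:\\ From single cuts to trace-norm approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pure state of a spin chain that can be truncated across each single cut is close to a matrix product state. For mixed states and the trace norm, the known general bound loses a factor $D^{O(\log n)}$ at bond dimension $D$ on $n$ sites. We obtain a polynomial relation between the two errors whenever the maximal R\'enyi mutual information is bounded by a constant at every cut. Under this area law, single-cut errors that decay as $D^{-b}$ with $b>1/2$ guarantee a trace-norm approximation by a Hermitian, not necessarily positive, matrix product operator of polynomial bond dimension. So does a logarithmic R\'enyi entanglement of purification of any fixed order below $1/3$. Under the same area law, we characterize through correlation measures the states whose error decays faster than every power of $D$. The area law alone is not sufficient. Conversely, every projected entangled pair density operator obeys an area law for the von Neumann mutual information and for the measured R\'enyi mutual information up to order two, even without a local purification. Finally, at each fixed order from two to infinity, approximating the latter is PSPACE-hard for matrix product density operators of constant bond dimension.
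\end{abstract}

\section{Introduction}

Tensor network methods rest on the idea that weakly correlated states have short descriptions. For pure states in one dimension this is a theorem. The errors made by truncating the Schmidt decomposition at different cuts simply add up, so an area law for a R\'enyi entropy of any order below one yields an efficient matrix product state approximation \cite{vc}. The von Neumann entropy does not give the same guarantee \cite{schuch}.

Much less is known for mixed states. The meaningful distance is the trace norm, whereas Schmidt truncation of an operator controls the Hilbert--Schmidt norm, and the two can differ by a factor exponential in the number $n$ of sites \cite{barthel}. The difficulty disappears if one purification is weakly entangled across all cuts, as happens for Gibbs states \cite{barthel,kaa}. However, a matrix product operator (MPO) of small bond dimension need not have an exact purification of comparable size \cite{dlc}. The closest general result is due to Guth Jarkovsk\'y, Moln\'ar, Schuch and Cirac \cite{guth}, who glue single-cut approximations together along a binary tree. Each level multiplies the error by a power of the bond dimension $D$, which leads to
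\begin{equation}\label{eq:old}
\empo(D)\le (2D)^{O(\log n)}\,\ecut(D).
\end{equation}
Here $\empo$ is the best trace-norm error of an MPO, and $\ecut$ is the best error at the worst single cut. They deduce an efficient approximation from the R\'enyi entanglement of purification, provided its order shrinks like $1/\log n$. When $\ecut$ decays as a fixed power of $D$, Eq.~\eqref{eq:old} gives no information for long chains.

Scalet, Alhambra, Styliaris and Cirac \cite{scalet} studied mutual informations built from R\'enyi divergences, and proved an area law for the maximal one in thermal states of chains. They asked whether the smallness of such a quantity guarantees an efficient tensor network approximation. They also bounded the measured R\'enyi mutual information of tensor network states with a local purification, and proposed variational algorithms to compute their measures on MPOs.

We answer their question in two parts. On its own, even an arbitrarily small maximal R\'enyi mutual information does not guarantee an efficient approximation. What it does guarantee is that \emph{single cuts are the only obstruction}. Our main result states that, if it is at most $\kappa$ bits at every cut, then
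\begin{equation}\label{eq:new}
\empo(D)\le 16\,n^{3/2}(2n)^{3\kappa/4}\left(\sqrt D\,\ecut(D)\right)^{1/4}.
\end{equation}
The power of $D$ is paid once, rather than at every level of the tree. No Hamiltonian, purification, Markov property or decay of correlations is assumed. Table~\ref{tab} lists the consequences.

We add two further results. First, we remove the local purification from the area law for tensor network states of Refs.~\cite{wolf,scalet}. Whether the mutual information of a general matrix product density operator (MPDO) is bounded in terms of its bond dimension was recently noted as unknown \cite{stucchi}. Second, we show that the quantities targeted by the algorithms of Ref.~\cite{scalet} are PSPACE-hard to approximate in the worst case.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Assumption at every cut, in addition to $I_\infty=O(1)$ & Bond dimension & Theorem\\ \hline
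None & can be exponential & \ref{thm:alone}\\
Single-cut error $\poly(n)D^{-b}$, fixed $b>1/2$ & polynomial & \ref{thm:poly}\\
Correlation measure $C_p=O(\log n)$, fixed $p<2$ & polynomial & \ref{thm:poly}\\
Entanglement of purification $E_\alpha=O(\log n)$, fixed $\alpha<1/3$ & polynomial & \ref{thm:poly}\\ \hline
\end{tabular}
\caption{Trace-norm approximation by Hermitian MPOs. The quantities are defined in Section~\ref{sec:def}.}
\label{tab}
\end{table}

Section~\ref{sec:def} introduces the errors and the correlation measures. Section~\ref{sec:approx} contains the approximation theorems, Section~\ref{sec:pepdo} the area law for tensor network states, and Section~\ref{sec:hard} the hardness result. All proofs are given in the Appendix.

\section{Definitions of errors and correlation measures}\label{sec:def}

We consider a state $\rho$ on a chain of $n\ge2$ finite-dimensional sites. The cut $k\in\{1,\dots,n-1\}$ separates $A_k=\{1,\dots,k\}$ from its complement $B_k$. Logarithms are in base two, and $\|\cdot\|$ is the operator norm.

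\subsection{Trace-norm errors}

We write $\rk_k X$ for the operator Schmidt rank of $X$ across the cut $k$. An operator is an open-boundary MPO of bond dimension at most $D$ exactly when $\rk_kX\le D$ for all $k$ \cite{pvwc}. With $X$ ranging over Hermitian operators, we define
\begin{align}
\empo(D)&=\min\{\|\rho-X\|_1:\ \rk_kX\le D\text{ for all }k\},\\
\ecut(D)&=\max_k\,\min\{\|\rho-X\|_1:\ \rk_kX\le D\}.
\end{align}
Clearly $\ecut\le\empo$. Hermiticity costs at most a factor two in $D$, since $X$ can be replaced by its Hermitian part. Positivity of $X$ is not required.

\subsection{R\'enyi mutual information}

Following Ref.~\cite{scalet}, the maximal R\'enyi mutual information and its optimized version are
\begin{align}
I_\infty(A:B)&=\log\min\{\lambda:\ \rho_{AB}\le\lambda\,\rho_A\otimes\rho_B\},\\
\Iopt(A:B)&=\log\min\{\lambda:\ \rho_{AB}\le\lambda\,\rho_A\otimes\theta_B\text{ for some state }\theta_B\}.
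\end{align}
Since $\Iopt\le I_\infty$, an area law for $\Iopt$ is the weaker assumption, and it suffices for our main theorem.

The measured R\'enyi mutual information $I_\alpha^{\mathbb M}$ is the supremum, over all measurements, of the classical R\'enyi divergence $\frac1{\alpha-1}\log\sum_xP(x)^\alpha Q(x)^{1-\alpha}$ between the outcome distributions of $\rho_{AB}$ and $\rho_A\otimes\rho_B$. We set $I^{\mathbb M}_\infty=I_\infty$. These quantities are nondecreasing in $\alpha$ and nonincreasing under local channels.

The R\'enyi entanglement of purification $E_\alpha(A:B)$ is the infimum of the R\'enyi entropy $S_\alpha(AA')$ over all purifications on $AA'BB'$. The purification may be different for each cut.

\subsection{Correlation spectrum}

Let $\mu_1\ge\mu_2\ge\dots$ be the operator Schmidt coefficients of
\begin{equation}\label{eq:spec}
(\rho_A\otimes\rho_B)^{-1/4}\,\rho_{AB}\,(\rho_A\otimes\rho_B)^{-1/4},
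\end{equation}
with inverses taken on the support. They are a symmetric version of Beigi's correlation coefficients \cite{beigi}. For $p>0$ we set
\begin{equation}
C_p(A:B)=\log\sum_i\mu_i^p .
\end{equation}
These measures are nonnegative, additive under tensor products and nonincreasing under local channels (Appendix~\ref{app:norms}). The value $C_2$ is the sandwiched R\'enyi-2 mutual information. It upper bounds both the von Neumann mutual information $I(A:B)$ and $I_\alpha^{\mathbb M}(A:B)$ for $\alpha\le2$ \cite{tomamichel}. On the chain, $\mu_{k,i}$ denotes the spectrum at the cut $k$.

\section{Approximation by matrix product operators}\label{sec:approx}

The loss in Eq.~\eqref{eq:old} arises because projections can have large norm with respect to $\|\cdot\|_1$. We instead use orthogonal projections for the weighted norms
\begin{equation}
\|X\|_\sigma^2=\Tr\big[X\sigma^{-1/2}X\sigma^{-1/2}\big],
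\end{equation}
which dominate the trace norm whenever $\sigma$ is a state. A projection can act on one side of a cut only if $\sigma$ factorizes across that cut. A weight that factorizes across all cuts is in general exponentially far from $\rho$. The main observation is that about $\log n$ cuts at a time are enough.

Split the chain into two nearly equal intervals, and repeat until single sites remain. This gives a binary tree of intervals of height $\ell=\lceil\log n\rceil$. Assign a state $\sigma_S$ to each interval $S$ of the tree. Let $\Omega_S^<$ and $\Omega_S^>$ be the tensor products of these states over the siblings of $S$ and of its ancestors that lie to the left and to the right of $S$, respectively. Each cut $k$ splits exactly one interval $S$ into its two children $L$ and $R$, and we define
\begin{equation}\label{eq:omega}
\Omega_k=\Omega_S^<\otimes\sigma_L\otimes\sigma_R\otimes\Omega_S^> .
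\end{equation}
This is a state of the whole chain, and a product over at most $\ell+1$ intervals.

\begin{lemma}\label{lem:glue}
Let the states $\sigma_S$ have full rank. Suppose that for every cut $k$ there is a Hermitian $Z_k$ with $\rk_kZ_k\le D$ and $\|\rho-Z_k\|_{\Omega_k}\le\delta$. Then $\empo(D)\le4n^{3/2}\delta$.
\end{lemma}

The proof is in Appendix~\ref{app:glue}. The order of the gluing is that of Ref.~\cite{guth}, but we change the weight at each step, so that each level costs only an absolute constant.

The second ingredient turns a trace-norm approximation into a weighted one of the same rank.

\begin{lemma}\label{lem:upgrade}
Let $\Omega=\sigma_A\otimes\sigma_B$ be a full-rank product state, and let $\rho\le\Lambda\Omega$ be a state. Suppose that $\|\rho-X\|_1\le\eps$ for a Hermitian $X$ of operator Schmidt rank at most $D$. Then there is a Hermitian $Z$ of operator Schmidt rank at most $D$ with
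\begin{equation}
\|\rho-Z\|_\Omega\le4\Lambda^{3/4}\big(\sqrt D\,\eps\big)^{1/4}.
\end{equation}
\end{lemma}

We prove this in Appendix~\ref{app:upgrade}. The argument adapts Lewis's change of density \cite{lewis}, in a noncommutative form close to Pisier's theory of the operator Hilbert space \cite{pisier}.

The area law links the two lemmas. Each of the at most $\ell$ cuts in Eq.~\eqref{eq:omega} costs a constant factor, so $\rho\le\Lambda\Omega_k$ with $\Lambda$ polynomial in $n$.

\begin{theorem}[From single cuts to the chain]\label{thm:main}
Suppose that $\Iopt(A_k:B_k)\le\kappa$ for every cut $k$. Then for every $D\ge1$,
\begin{align}
\empo(D)&\le16\,n^{3/2}(2n)^{3\kappa/4}\left(\sqrt D\,\ecut(D)\right)^{1/4},\label{eq:mainA}\\
\empo(D)&\le4\,n^{3/2}(2n)^{\kappa/2}\,\max_k\Big(\sum_{i>D}\mu_{k,i}^2\Big)^{1/2}.\label{eq:mainB}
\end{align}
\end{theorem}

Neither bound depends on the local dimension. Eq.~\eqref{eq:mainB} is a trace-norm counterpart of the truncation bound of Ref.~\cite{vc}, with the correlation spectrum in the role of the Schmidt coefficients. In the next two theorems we consider a family of states, one for each $n$, and all bounds are uniform in the cut.

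\begin{theorem}[Polynomial bond dimension]\label{thm:poly}
Suppose that $\Iopt(A_k:B_k)=O(1)$, and that one of the following holds:
\begin{enumerate}
\item[(i)] $\ecut(D)\le\poly(n)D^{-b}$ for all $D$, with a fixed $b>1/2$;
\item[(ii)] $C_p(A_k:B_k)=O(\log n)$ for a fixed $p\in(0,2)$;
\item[(iii)] $E_\alpha(A_k:B_k)=O(\log n)$ for a fixed $\alpha\in(0,1/3)$.
\end{enumerate}
Then $\rho$ is within $\eps$ in trace norm of a Hermitian MPO of bond dimension $\poly(n,1/\eps)$.
\end{theorem}

For area-law states, condition (iii) replaces the order $O(1/\log n)$ of Ref.~\cite{guth} by a constant. That work needs no bound on $\Iopt$, so neither statement contains the other.

We also obtain a necessary and sufficient condition. Say that an error \emph{decays rapidly} if, for every $b>0$, there is a polynomial $f_b$ such that the error is at most $f_b(n)D^{-b}$ for all $n$ and $D$.

\begin{theorem}[Characterization]\label{thm:char}
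Suppose that $I_\infty(A_k:B_k)=O(1)$. Then the following are equivalent:
\begin{enumerate}
\item[(a)] $\empo$ decays rapidly;
\item[(b)] $\ecut$ decays rapidly;
\item[(c)] $C_p(A_k:B_k)=O(\log n)$ for every fixed $p>0$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:main}--\ref{thm:char} are proved in Appendix~\ref{app:main}. An assumption beyond the area law is needed, already for classical states.

\begin{theorem}[The area law alone]\label{thm:alone}
For every even $n\ge4$ and $\gamma\in(0,1]$, there is a classical state of $n$ bits with $I_\infty(A_k:B_k)=\log(1+\gamma)$ at every cut, such that $\ecut(D)>\gamma/4$ whenever $D<\sqrt\gamma\,2^{n/8}/20$.
\end{theorem}

The example in Appendix~\ref{app:alone} uses the well-known small discrepancy of the inner product function \cite{chor}. All R\'enyi mutual informations obtained from a divergence with data processing are bounded by $I_\infty$ \cite{tomamichel}, so none of them is sufficient alone. In particular, condition (ii) of Theorem~\ref{thm:poly} cannot be extended to $p=2$.

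\section{Area law on tensor network states}\label{sec:pepdo}

We now turn to the opposite direction. The mutual information of a projected entangled pair density operator (PEPDO) was bounded in Refs.~\cite{wolf,scalet} by passing to a purification; see also Ref.~\cite{arad} for a bound of this kind on the max-information. The operator Schmidt rank is in fact enough.

\begin{theorem}[Area law without purification]\label{thm:pepdo}
If a state $\rho_{AB}$ has operator Schmidt rank $r$, then
\begin{equation}
C_2(A:B)\le\log r,\qquad\Iopt(A:B)\le\log r .
\end{equation}
In particular, for any PEPDO of bond dimension $D$ with $|\partial A|$ bonds between $A$ and its complement $B$, the quantities $I(A:B)$, $\Iopt(A:B)$ and $I_\alpha^{\mathbb M}(A:B)$ for $\alpha\le2$ are at most $|\partial A|\log D$.
\end{theorem}

The proof is in Appendix~\ref{app:pepdo}. Both bounds are attained by maximally entangled states. The range of $\alpha$ is optimal by the two-qubit example of Ref.~\cite{scalet}. The hypothesis of Theorem~\ref{thm:main} thus holds for every MPDO of constant bond dimension, as well as for the thermal states of Ref.~\cite{scalet}.

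\section{Computational hardness}\label{sec:hard}

The algorithms of Ref.~\cite{scalet} address $I_\infty$, and $I_\alpha^{\mathbb M}$ for integer $\alpha\ge2$. That work observes that $I_\infty$ involves testing the positivity of an MPO, which is NP-hard \cite{kliesch}, and leaves open whether the special form of this MPO helps. In the worst case it does not, and the measured quantities are hard as well.

\begin{theorem}[Hardness]\label{thm:hard}
There are constants $d$ and $D$ such that the following holds for every fixed $\alpha\in[2,\infty]$. Given the rational tensors of an MPDO with local dimension at most $d$ and bond dimension at most $D$, it is PSPACE-hard to approximate $I_\alpha^{\mathbb M}(A_1:B_1)$ within $1/3$. This remains true if the state has a local purification of bond dimension at most $D$ and $A_1$ is a qubit.
\end{theorem}

As in the precise local Hamiltonian problem \cite{fl}, the hardness comes from exponentially small eigenvalues. From order two on, they change the mutual information by a constant amount. The reduction, given in Appendix~\ref{app:hard}, says nothing about $\alpha<2$ or about typical instances.

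\section{Conclusion}

An area law for the maximal R\'enyi mutual information reduces the trace-norm approximation of a mixed state on a chain to a question about single cuts. Together with mild decay at those cuts, it yields an MPO of polynomial bond dimension.

These results have limits. They establish existence and do not provide an efficient truncation algorithm. The approximant need not be positive, although its negative part has trace at most the error. The degree of the polynomial grows with $\kappa$, so $\kappa=O(\log n)$ gives only a quasi-polynomial bond dimension. For pure states $\Iopt$ is twice the logarithm of the Schmidt rank, so Theorem~\ref{thm:main} complements the theorem of Ref.~\cite{vc} and does not contain it. We do not know whether the area law or the factor $\sqrt D$ can be removed from Eq.~\eqref{eq:mainA}.

\appendix

\section{Weighted norms}\label{app:norms}

We work in the real vector spaces $\Herm(A)$ of Hermitian operators. One has $\Herm(AB)=\Herm(A)\otimes\Herm(B)$, and the rank in this real tensor product equals the operator Schmidt rank. The \emph{left span} of $X\in\Herm(AB)$ is the smallest subspace $\mathcal F$ with $X\in\mathcal F\otimes\Herm(B)$. The right span is defined likewise.

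For $\sigma\ge0$, write
\begin{equation}
\Gamma_\sigma(x)=\sigma^{1/2}x\sigma^{1/2},\qquad q_\sigma(x)=\Tr[x\,\Gamma_\sigma(x)]\ge0 .
\end{equation}
For $\sigma>0$, the norm $\|\cdot\|_\sigma$ comes from the inner product $\langle X,Y\rangle_\sigma=\Tr[X\,\Gamma_\sigma^{-1}(Y)]$, and $\|\Gamma_\sigma(x)\|_\sigma^2=q_\sigma(x)$. A product weight gives the tensor product of the inner products. We use five standard facts.

\begin{enumerate}
\item[(N1)] If $\sigma$ is a state, then $\|X\|_1\le\|X\|_\sigma$. This is H\"older's inequality for $X=\sigma^{1/4}(\sigma^{-1/4}X\sigma^{-1/4})\sigma^{1/4}$.

\item[(N2)] If $\sigma\le c\,\sigma'$, then $\|X\|_{\sigma'}^2\le c\|X\|_\sigma^2$ and $q_\sigma(x)\le c\,q_{\sigma'}(x)$. Indeed, the square root is operator monotone, the inverse reverses order, and $\Tr[XMXM']$ is monotone in $M,M'\ge0$. Adding $t\mathbf 1$ to both sides and letting $t\to0$ extends the first bound to singular $\sigma$, if $X$ is supported on the support of $\sigma$.

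\item[(N3)] $|\langle X,Y\rangle_\sigma|\le\|X\|_1\,\|\Gamma_\sigma^{-1}(Y)\|$.

\item[(N4)] The function $\sigma\mapsto q_\sigma(x)$ is concave on positive operators \cite{lieb}, and homogeneous of degree one.

\item[(N5)] For a pure state $\psi$ with marginals $\psi_A,\psi_B$, and Hermitian $x_a,y_a$,
\begin{equation}
\Big|\bra\psi\sum_ax_a\otimes y_a\ket\psi\Big|^2\le\sum_aq_{\psi_A}(x_a)\,\sum_aq_{\psi_B}(y_a).
\end{equation}
In Schmidt bases with coefficients $s_i$, the expectation value is $\sum_{a,i,j}s_is_j(x_a)_{ij}(y_a)_{ij}$, and the claim is the Cauchy--Schwarz inequality. This is a form of Haagerup's inequality; see Ref.~\cite{pisier}.
\end{enumerate}

The $\mu_i$ are the singular values of $\rho_{AB}$ as an element of the tensor product of the Hilbert spaces with weights $\rho_A$ and $\rho_B$. By the Eckart--Young theorem,
\begin{equation}\label{eq:EY}
\min_{\rk Z\le D}\|\rho_{AB}-Z\|^2_{\rho_A\otimes\rho_B}=\sum_{i>D}\mu_i^2,
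\end{equation}
where $Z$ is Hermitian and supported on the support of $\rho_A\otimes\rho_B$.

We next check that $\mu_1=1$. It is the maximum of $\Tr[\rho_{AB}\,x\otimes y]$ subject to $q_{\rho_A}(x)=q_{\rho_B}(y)=1$, and identity operators give the value $1$. For the upper bound, apply (N5) to a purification $\psi_{ABE}$ across the cut $A:BE$. Averaging over unitaries on $E$ and using (N4) gives $q_{\psi_{BE}}(y\otimes\mathbf 1)\le q_{\rho_B}(y)$, so $\mu_1\le1$.

It follows that $C_p\ge0$. Additivity is immediate from Eq.~\eqref{eq:spec}. Finally, every channel $\Phi$ satisfies $\|\Phi(X)\|_{\Phi(\sigma)}\le\|X\|_\sigma$ \cite{petz}. Local channels therefore act as contractions on the two factors, and cannot increase any $\mu_i$.

\section{Technical proofs of main results}

\subsection{Proof of Lemma~\ref{lem:glue}}\label{app:glue}

We define states $\tau_S$ from the leaves upwards. For a single site let $\tau_S=\sigma_S$. For an interval with children $L,R$ let
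\begin{equation}
\tau_S=\tfrac12\sigma_S+\tfrac12\,\tau_L\otimes\tau_R .
\end{equation}
In both cases $\tau_S\ge\sigma_S/2$. Set $\Theta_S=\Omega_S^<\otimes\tau_S\otimes\Omega_S^>$.

For each $S$ we construct a Hermitian operator $X_S$ on the whole chain, with $\rk_jX_S\le D$ for every cut $j$ in the interior of $S$. We track its error $\eta_S=\|\rho-X_S\|^2_{\Theta_S}$. A single site has no interior cut, so there we take $X_S=\rho$ and $\eta_S=0$.

Now let the cut $k$ split $S$ into $L$ and $R$, and suppose that $X_L$ and $X_R$ are given. The state
\begin{equation}
\Theta=(\Omega_S^<\otimes\tau_L)\otimes(\tau_R\otimes\Omega_S^>)
\end{equation}
factorizes across $k$. We have $\Theta_L=\Omega_S^<\otimes\tau_L\otimes\sigma_R\otimes\Omega_S^>$, and similarly for $\Theta_R$. Hence
\begin{equation}\label{eq:order}
\Theta_L\le2\Theta,\qquad\Theta_R\le2\Theta,\qquad\Omega_k\le4\Theta,\qquad\Theta\le2\Theta_S .
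\end{equation}
Let $\mathcal F$ be the left span of $X_L$ and $\mathcal G$ the right span of $X_R$, both across $k$. Let $P$ and $P'$ be the orthogonal projections onto them, with respect to the two factors of $\Theta$. We define
\begin{equation}
X_S=(P\otimes P')(Z_k).
\end{equation}

\emph{Ranks.} At the cut $k$ we have $\rk_kX_S\le\rk_kZ_k\le D$. Next, write $X_L=\sum_aF_a\otimes G_a$ with a minimal number of terms. The $F_a$ form a basis of $\mathcal F$ and the $G_a$ are linearly independent. Every element of $\mathcal F\otimes\Herm(B_k)$, and in particular $X_S$, is therefore obtained from $X_L$ by a linear map on $\Herm(B_k)$. Such a map does not increase the rank across any cut $j<k$. Thus $\rk_jX_S\le D$ in the interior of $L$. The same argument with $\mathcal G$ covers the interior of $R$.

\emph{Error.} The map $(\id-P)\otimes\id$ annihilates $X_L$, and $\id\otimes(\id-P')$ annihilates $X_R$. Their sum dominates the projection $\id-P\otimes P'$. By orthogonality, and then by (N2) and Eq.~\eqref{eq:order},
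\begin{align}
\|\rho-X_S\|_\Theta^2&=\|(\id-P\otimes P')\rho\|_\Theta^2+\|(P\otimes P')(\rho-Z_k)\|_\Theta^2\nonumber\\
&\le\|\rho-X_L\|_\Theta^2+\|\rho-X_R\|_\Theta^2+\|\rho-Z_k\|_\Theta^2\nonumber\\
&\le2\eta_L+2\eta_R+4\delta^2 .
\end{align}
The last inequality in Eq.~\eqref{eq:order} now gives $\eta_S\le4\eta_L+4\eta_R+8\delta^2$. By induction, $\eta_S\le\frac87(8^t-1)\delta^2$ for an interval of height $t$. At the root, $2^\ell<2n$, so $\eta_S\le\frac{64}7n^3\delta^2$. Since $\Theta_S$ is a state, (N1) gives $\|\rho-X_S\|_1\le4n^{3/2}\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:upgrade}}\label{app:upgrade}

Set $\gamma=\sqrt D\,\eps$, and note that $\Lambda\ge1$. If $\gamma=0$, take $Z=X$. If $\gamma\ge1$, take $Z=0$, since $\|\rho\|_\Omega^2\le\Lambda$ by (N3). We may thus assume $0<\gamma<1$. Then $X\ne0$, and its left span $\mathcal F$ has dimension $1\le r\le D$.

\emph{Step 1: change of density.} For a state $\omega$ on $A$, consider the Gram matrix of a basis of $\mathcal F$ with respect to the weight $\sigma_A+\gamma\omega$. By compactness, some $\omega$ minimizes its determinant, and the minimizers do not depend on the basis. Fix one, and put $\sigma'=\sigma_A+\gamma\omega$. Let $X_1,\dots,X_r$ be a basis of $\mathcal F$ that is orthonormal for $\sigma'$, and define
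\begin{equation}
x_a=\Gamma_{\sigma'}^{-1}(X_a),\qquad\phi(\tau)=\sum_aq_\tau(x_a).
\end{equation}
Let $G$ be the gradient of $\phi$ at $\sigma'>0$. By (N4),
\begin{equation}\label{eq:grad}
\Tr[G\sigma']=\phi(\sigma')=r,\qquad0\le\phi(\tau)\le\Tr[G\tau]\quad\text{for all }\tau\ge0 .
\end{equation}
In particular $G\ge0$.

Now vary the weight as $\sigma'+t\Delta$, and let $\dot\Gamma$ be the derivative of $\Gamma_{\sigma'+t\Delta}$ at $t=0$. The Gram matrix of the $X_a$ is the identity at $t=0$, so the derivative of its determinant is
\begin{equation}
-\sum_a\Tr\big[X_a\,\Gamma_{\sigma'}^{-1}\dot\Gamma\,\Gamma_{\sigma'}^{-1}(X_a)\big]=-\sum_a\Tr[x_a\dot\Gamma(x_a)]=-\Tr[G\Delta].
\end{equation}
By minimality, this is nonnegative for $\Delta=\gamma(\tau-\omega)$ and any state $\tau$. Together with Eq.~\eqref{eq:grad} and $\gamma\omega\le\sigma'$, we obtain
\begin{equation}\label{eq:xbound}
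\sum_aq_\tau(x_a)\le\Tr[G\tau]\le\Tr[G\omega]\le D/\gamma\qquad\text{for every state }\tau\text{ on }A.
\end{equation}

\emph{Step 2: projection.} Let $\Omega'=\sigma'\otimes\sigma_B\ge\Omega$ and $h=\Gamma_{\Omega'}^{-1}(\rho)$, so that $0\le h\le\Lambda$. Let $P$ be the orthogonal projection onto $\mathcal F$ for the weight $\sigma'$. We define $Z'$ and Hermitian operators $y_a$ by
\begin{equation}
Z'=(P\otimes\id)(\rho)=\sum_aX_a\otimes\Gamma_{\sigma_B}(y_a).
\end{equation}
For a full-rank state $\tau$ on $B$, applying $\Gamma_\tau\Gamma_{\sigma_B}^{-1}$ to the second factor gives
\begin{equation}
(P\otimes\id)\big(\Gamma_{\sigma'\otimes\tau}(h)\big)=\sum_aX_a\otimes\Gamma_\tau(y_a).
\end{equation}
The map $P\otimes\id$ is also an orthogonal projection for the weight $\sigma'\otimes\tau$. Hence
\begin{equation}\label{eq:ybound}
\sum_aq_\tau(y_a)\le q_{\sigma'\otimes\tau}(h)\le\Lambda^2\Tr\sigma'\le2\Lambda^2 .
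\end{equation}
By continuity this holds for all states $\tau$. By (N5) and Eqs.~\eqref{eq:xbound} and \eqref{eq:ybound}, the Hermitian operator $z=\Gamma_{\Omega'}^{-1}(Z')=\sum_ax_a\otimes y_a$ satisfies $\|z\|\le\Lambda\sqrt{2D/\gamma}$.

The difference $\rho-Z'$ is orthogonal to $\mathcal F\otimes\Herm(B)$, which contains $Z'-X$. With (N3), this gives
\begin{equation}\label{eq:proj}
\|\rho-Z'\|_{\Omega'}^2=\langle\rho-X,\rho-Z'\rangle_{\Omega'}\le\eps\|h-z\|\le3\eps\Lambda\sqrt{D/\gamma}=3\Lambda\sqrt\gamma .
\end{equation}

\emph{Step 3: return to the original weight.} Let $K=\sigma_A^{1/2}\sigma'^{-1/2}$, acting on $A$. It is a contraction because $\sigma_A\le\sigma'$. The operator $Z=KZ'K^\dagger=\Gamma_\Omega(z)$ is Hermitian and has operator Schmidt rank at most $D$. Also $K\rho K^\dagger=\Gamma_\Omega(h)$. By (N2) and Eq.~\eqref{eq:proj},
\begin{equation}\label{eq:part1}
\|K\rho K^\dagger-Z\|_\Omega^2=q_\Omega(h-z)\le q_{\Omega'}(h-z)=\|\rho-Z'\|_{\Omega'}^2\le3\Lambda\sqrt\gamma .
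\end{equation}
It remains to compare $K\rho K^\dagger$ with $\rho$. H\"older's inequality and $\rho_A\le\Lambda\sigma'$ give
\begin{equation}
\|\rho-K\rho K^\dagger\|_1\le2\|(\mathbf 1-K)\rho^{1/2}\|_2\le2\sqrt\Lambda\,\|\sigma'^{1/2}-\sigma_A^{1/2}\|_2\le2\sqrt{\Lambda\gamma}.
\end{equation}
The last step uses $\Tr\sigma'=1+\gamma$ and $\Tr[\sigma'^{1/2}\sigma_A^{1/2}]\ge1$. Both $\rho$ and $K\rho K^\dagger$ lie between $0$ and $\Lambda\Omega$, so $\|\Gamma_\Omega^{-1}(\rho-K\rho K^\dagger)\|\le\Lambda$. Therefore (N3) yields
\begin{equation}\label{eq:part2}
\|\rho-K\rho K^\dagger\|_\Omega^2\le2\Lambda^{3/2}\sqrt\gamma .
\end{equation}
Eqs.~\eqref{eq:part1} and \eqref{eq:part2} give $\|\rho-Z\|_\Omega\le(\sqrt2+\sqrt3)\Lambda^{3/4}\gamma^{1/4}$. \qed

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:poly} and \ref{thm:char}}\label{app:main}

\emph{Theorem~\ref{thm:main}.} For each cut $a$, choose a state $\theta_a$ on $B_a$ with $\rho\le2^\kappa\rho_{A_a}\otimes\theta_a$. For an interval $S=(a,b]$ with $a\ge1$, let $\sigma_S$ be the marginal of $\theta_a$ on $S$. For $a=0$, let $\sigma_S=\rho_S$. Partial traces give
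\begin{equation}\label{eq:peel}
\rho_{(c,b]}\le2^\kappa\,\rho_{(c,a]}\otimes\sigma_{(a,b]}\qquad\text{for }0\le c\le a<b,\ a\ge1,
\end{equation}
where the marginal on an empty interval is the number $1$.

Fix a cut $k$. Using Eq.~\eqref{eq:peel}, split off the intervals of $\Omega_k$ one at a time from the right. We do this once for $\rho$, and once for $\rho_{A_k}$ and $\rho_{B_k}$ separately. In each case, every interval that does not contain the first site costs a factor $2^\kappa$. There are at most $\ell$ of them, and $2^\ell<2n$. Hence
\begin{equation}\label{eq:dom}
\rho\le\Lambda\Omega_k,\qquad\rho_{A_k}\otimes\rho_{B_k}\le\Lambda\Omega_k,\qquad\Lambda=(2n)^\kappa .
\end{equation}
We may assume that all $\sigma_S$ have full rank. Otherwise we mix each of them with a weight $t$ of the maximally mixed state. This multiplies $\Lambda$ by at most $(1-t)^{-\ell-1}$, and we let $t\to0$ in the final inequalities.

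The state $\Omega_k$ factorizes across $k$. By the first bound in Eq.~\eqref{eq:dom} and Lemma~\ref{lem:upgrade}, the hypothesis of Lemma~\ref{lem:glue} holds with $\delta=4\Lambda^{3/4}(\sqrt D\,\ecut(D))^{1/4}$. This proves Eq.~\eqref{eq:mainA}.

Alternatively, let $Z_k$ be the minimizer in Eq.~\eqref{eq:EY}. The second bound in Eq.~\eqref{eq:dom} and (N2) give $\|\rho-Z_k\|_{\Omega_k}^2\le\Lambda\sum_{i>D}\mu_{k,i}^2$. Lemma~\ref{lem:glue} then proves Eq.~\eqref{eq:mainB}. \qed

\medskip
\emph{Theorem~\ref{thm:poly}.} Under (i), Eq.~\eqref{eq:mainA} gives $\empo(D)\le\poly(n)D^{-(b-1/2)/4}$.

For (ii), a nonincreasing nonnegative sequence with $T=\sum_i\mu_i^p$ satisfies $\mu_{D+1}\le(T/D)^{1/p}$. Hence, for $p<2$,
\begin{equation}\label{eq:tail}
\Big(\sum_{i>D}\mu_i^2\Big)^{1/2}\le\big(T\mu_{D+1}^{2-p}\big)^{1/2}\le T^{1/p}D^{1/2-1/p}.
\end{equation}
Here $T=2^{C_p}\le\poly(n)$, so the claim follows from Eq.~\eqref{eq:mainB}.

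For (iii), take at each cut a purification with $S_\alpha=O(\log n)$, and keep its $s$ largest Schmidt coefficients. We apply Eq.~\eqref{eq:tail} to these coefficients with $p=2\alpha$. The normalized truncation is then within $\poly(n)s^{1/2-1/(2\alpha)}$ of the purification in trace norm. Its marginal on the chain has operator Schmidt rank at most $s^2$ across the cut. For $D=s^2$ we find
\begin{equation}
\sqrt D\,\ecut(D)\le\poly(n)\,s^{3/2-1/(2\alpha)} .
\end{equation}
The exponent is negative for $\alpha<1/3$, and Eq.~\eqref{eq:mainA} concludes the proof. \qed

\medskip
\emph{Theorem~\ref{thm:char}.} Statement (a) implies (b) because $\ecut\le\empo$.

Assume (b), and let $I_\infty\le\kappa$ at every cut. Restrict the two sides of a cut $k$ to the supports of $\rho_{A_k}$ and $\rho_{B_k}$. Compressing an approximant to these supports increases neither its rank nor its error. Lemma~\ref{lem:upgrade} with $\Omega=\rho_{A_k}\otimes\rho_{B_k}$ and Eq.~\eqref{eq:EY} give
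\begin{equation}
\mu_{k,D+1}\le4\cdot2^{3\kappa/4}\big(\sqrt D\,\ecut(D)\big)^{1/4}.
\end{equation}
For any fixed $p>0$, rapid decay then gives $\mu_{k,D+1}\le\poly(n)D^{-2/p}$ for all $D\ge1$. With $\mu_{k,1}=1$ we get $\sum_i\mu_{k,i}^p\le\poly(n)$, which is (c).

Finally, (c) implies (a) by Eqs.~\eqref{eq:mainB} and \eqref{eq:tail}, since $p$ can be taken arbitrarily small. \qed

\subsection{Proof of Theorem~\ref{thm:alone}}\label{app:alone}

Here and in the next proof we use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose dual functionals also have norm one. For a subspace, these functionals extend to the ambient space with the same norm by the Hahn--Banach theorem.

Let $m=n/2$ and $N=2^m$, and consider the distribution
\begin{equation}
\pi(x)=2^{-n}\big(1+\gamma\,\Sigma(x)\big),\qquad\Sigma(x)=(-1)^{x_1+x_n+\sum_{j=2}^mx_jx_{j+m-1}} .
\end{equation}
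Summing over $x_1$ or over $x_n$ removes $\Sigma$. Both marginals at any cut are thus uniform, and $I_\infty=\log(1+\gamma)$. Across the middle cut, $\Sigma$ is an $N\times N$ matrix. It is the tensor product of a $2\times2$ matrix of norm $2$ and a Hadamard matrix of size $N/2$, so $\|\Sigma\|=\sqrt{2N}$.

Suppose that $\ecut(D)\le\gamma/4$. The diagonal of an approximant at the middle cut is a real $N\times N$ matrix $W$ of rank at most $D$, with $\|\pi-W\|_{\ell_1}\le\gamma/4$. An Auerbach basis of its column space in $\ell_1$ gives $W=\sum_au_av_a^{T}$, with at most $D$ terms, $\|u_a\|_{\ell_1}=1$ and $\|v_a\|_{\ell_1}\le\|W\|_{\ell_1}\le2$.

Let $U$ be the set of rows where $\sum_a|u_a|\le8D/N$, and $V$ the set of columns where $\sum_a|v_a|\le16D/N$. By Markov's inequality, $|U|,|V|\ge7N/8$. Summing entrywise products over $U\times V$, we find
\begin{align}
\sum_{U\times V}\Sigma\,\pi&\ge\frac{49}{64}\gamma-\sqrt{2/N},\\
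\Big|\sum_{U\times V}\Sigma\,W\Big|&\le\|\Sigma\|\Big(\sum_a\|u_a|_U\|_{\ell_2}^2\Big)^{1/2}\Big(\sum_a\|v_a|_V\|_{\ell_2}^2\Big)^{1/2}\le128D^2\sqrt{2/N}.
\end{align}
The two sums differ by at most $\gamma/4$. Hence $\gamma/2\le129D^2\sqrt{2/N}$, which implies $D\ge\sqrt\gamma\,N^{1/4}/20$. \qed

\subsection{Proof of Theorem~\ref{thm:pepdo}}\label{app:pepdo}

The operator in Eq.~\eqref{eq:spec} has operator Schmidt rank $r$, and its coefficients are at most $\mu_1=1$. Thus $C_2\le\log r$.

For the second bound, let $Y_1,\dots,Y_r$ be an Auerbach basis of the right span of $\rho_{AB}$ in the trace norm. Represent the dual functionals by Hermitian operators $g_a$ with $\|g_a\|=1$. Then
\begin{equation}
\rho_{AB}=\sum_aX_a\otimes Y_a,\qquad X_a=\Tr_B[\rho_{AB}(\mathbf 1\otimes g_a)],\qquad-\rho_A\le X_a\le\rho_A .
\end{equation}
Splitting $Y_a$ into its positive and negative parts shows that $X_a\otimes Y_a\le\rho_A\otimes|Y_a|$. Hence $\rho_{AB}\le r\,\rho_A\otimes\theta_B$ for the state $\theta_B=\frac1r\sum_a|Y_a|$.

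For a PEPDO we have $r\le D^{|\partial A|}$. The remaining bounds follow because $C_2$ dominates $I$, and $I_\alpha^{\mathbb M}$ for $\alpha\le2$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space $m$, and whose head moves at every step. Modify it to halt on yes-instances and to loop forever within the same space on no-instances. Configurations are strings of length $m$ over a fixed alphabet, in which one symbol also carries the state of the head. We add a new symbol $*$, let $d$ be the size of the resulting alphabet, and write $\ket*$ for the string of $m$ stars.

Let $F$ map each configuration to its successor, and map all strings without a successor to zero. Then
\begin{equation}
F=\sum_{j=1}^{m-1}\Pi^{\otimes(j-1)}\otimes T\otimes\Pi^{\otimes(m-j-1)},
\end{equation}
where $\Pi$ projects onto the tape symbols without a head and $T$ is a fixed two-site matrix. So $F$ is an MPO of constant bond dimension. With $c_0$ the initial configuration and $M=3d^m$, define
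\begin{equation}
Y=\mathbf 1-F-M\ket{c_0}\bra*,\qquad\xi=\frac{YY^\dagger}{\Tr[YY^\dagger]},\qquad Q=(1+M^2d^m)\Tr[YY^\dagger].
\end{equation}
The integer $Q\ge2$ has polynomially many bits and is computed exactly by contracting MPOs. Let $\nu=Q^{-t}$, where the integer $t\ge4$ depends only on $\alpha$ and is chosen below. The instance is
\begin{equation}
\rho=(1-\nu)\ket0\bra0\otimes\xi+\nu\ket1\bra1\otimes\ket*\bra* .
\end{equation}
It is an MPDO of constant bond dimension with efficiently computable rational tensors. It equals $VV^\dagger$, where $V$ is a linear combination of $\ket0\bra0\otimes Y$ and $\ket1\bra1\otimes\ket*\bra*$. This provides the local purification.

\emph{The machine halts.} Let $c_0,\dots,c_s$ be its run, and let $\ket z=\ket*+M\sum_{j=0}^s\ket{c_j}$. The sum in $Y\ket z$ telescopes, and $Y\ket z=\ket*$. The $c_j$ are distinct, so $\langle z|z\rangle\le1+M^2d^m$, and therefore $\ket*\bra*\le Q\xi$. We can thus write $\xi=Q^{-1}\ket*\bra*+(1-Q^{-1})\xi'$ for a state $\xi'$.

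It follows that $\rho$ arises, by a channel on the second bit, from two classical bits $a,b$ with
\begin{equation}
P(a=1)=\nu,\qquad P(b=1|a=0)=1/Q,\qquad P(b=1|a=1)=1 .
\end{equation}
The ratio $P(a,b)/(P(a)P(b))$ is at most $1/(1-\nu)$ for $a=0$, and at most $Q$ for $a=1$. By monotonicity under local channels, $I_\infty\le\log Q$, and for finite $\alpha$,
\begin{equation}
2^{(\alpha-1)I_\alpha^{\mathbb M}}\le(1-\nu)^{2-\alpha}+\nu\,Q^{\alpha-1}.
\end{equation}
Since $Q\ge2$, we can fix $t=t(\alpha)$ so that $I_\alpha^{\mathbb M}\le0.1$. For $\alpha=\infty$ we take $t=4$.

\emph{The machine does not halt.} Let $\mathcal N$ be the set of configurations from which it runs forever, and let $\ket u=\ket*+M^{-1}\sum_{c\in\mathcal N}\ket c$. We have $c_0\in\mathcal N$, and a string lies in $\mathcal N$ exactly when it has a successor in $\mathcal N$. Hence $\bra uY=0$, and so $\xi\ket u=0$. Moreover, $w=|\langle u|*\rangle|^2/\langle u|u\rangle\ge0.9$.

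Measure the first qubit in the computational basis, and test the rest of the chain with the projector onto $\ket u$. The outcome $(1,\text{yes})$ has probability $\nu w$ in $\rho$, and $\nu^2w$ in the product of the marginals. The outcome $(0,\text{no})$ has probability $1-\nu$ in $\rho$, and at most $1-\nu$ in the product. For all $\alpha\ge2$ this gives
\begin{equation}
I_\alpha^{\mathbb M}\ge I_2^{\mathbb M}\ge\log(1-\nu+w)>0.8,\qquad I_\infty\ge\log(1/\nu)\ge4\log Q .
\end{equation}

For every $\alpha\in[2,\infty]$, the two cases are separated by more than $2/3$, at thresholds that are efficiently computable. An approximation within $1/3$ therefore decides the language. \qed

\end{document}
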